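# The Price of Moving the Deadline in Variable-Horizon Economic MPC of Non-dissipative Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note quantifies how a varying prediction horizon $N_k$ affects Economic Model Predictive Control (EMPC) when no dissipativity is assumed. The plant has compact constraints and continuous data, is controllable in finite time, and has a transfer cost that is continuous along its optimal regimes. Every such plant has an almost periodic *price function* $p$: in the limit of long horizons, moving the deadline $k+N_k$ by $\Delta$ adds at most $p(\Delta)$ to the regret, whatever the terminal cost. If near-optimal solutions are allowed, this price cannot be lowered for any plant. A horizon schedule fixed in advance gives optimal average performance on all such plants if and only if $N_k=N_{k-1}-1$ outside a set of steps of density zero. Its normalized worst-case loss equals the upper density of that set, however long the horizons are. We also classify the optimal diverging schedules for plants with prescribed frequencies, and find the worst-case trade-off between mean horizon and loss. Finally, slowing down a time-to-go convergence filter may bring no economic benefit, whereas releasing its slack in batches gives logarithmic regret.

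## I. INTRODUCTION

EMPC optimizes an operating cost directly. Under strict dissipativity and suitable controllability, its average loss vanishes as the horizon grows [2]. Much less is known for non-dissipative plants, where dynamic operation can beat every steady state. For these plants, He, Xiong, Li and Du [1] enforce convergence with a *convergence filter* and vary the horizon online to trade computation against performance. They leave a quantitative performance analysis under varying horizons as future work.

The closest result is due to Müller and Grüne [3]. They showed that a constant horizon can fail however long it is, and that applying $P$ inputs of each plan removes the failure when the optimal regime has known period $P$. Other remedies change the optimization problem, through discounts [4], [5] or terminal conditions tailored to a known regime [6], [7]. Cyclic horizons are analyzed in [8]. These works give sufficient conditions for particular schemes, but do not characterize the horizon sequences that work. Periodic examples cannot do so: Remark 2 gives a schedule that is optimal for all strictly dissipative periodic problems in our class, yet has the largest possible worst-case loss.

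This note provides such a characterization for Variable-Horizon EMPC (VHEMPC), under the two controllability assumptions of Section II. The decisive quantity is the motion of the *deadline* $k+N_k$.

1. Each move of the deadline has a price that depends only on the plant and the size of the move. The prices bound the regret of every horizon sequence, up to explicit error terms (Theorem 1). They are the smallest possible for every plant when near-optimal solutions are allowed (Theorem 2).
2. For schedules fixed in advance, we find the exact worst-case loss and necessary and sufficient conditions for optimality. The lower bounds use a linear oscillator whose optimal plans are unique (Theorem 3).
3. The price vanishes identically for smooth plants whose Aubry set is interior, locally controllable and Lipschitz connected. Ordinary constant-horizon EMPC is then asymptotically optimal, even for quasi-periodic operation (Theorem 4).

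Several tools are borrowed. The telescoping identity behind Theorem 1 is standard, as is the fact that a countdown loses nothing. The group in Lemma 3 is an instance of the known structure of limit sets of nonexpansive maps [9]; see [10] for finite state sets and [11] for Lax–Oleinik operators. Lemma 4 adapts the Aubry set of weak KAM theory [12]. The smoothness argument in Theorem 4 follows Mather [13], and its conclusion is related to Fathi's convergence theorem [14]. The contribution here is the closed-loop theory built on these objects.

We study the economic objective with an arbitrary terminal cost or constraint. The general auxiliary-cost constraint of [1] is not included. Section V treats the filter in which the auxiliary cost is the time to go.

***Notation:*** $R$ and $Z$ denote the reals and the integers, $\mathbf T$ the complex unit circle with normalized Lebesgue measure, and $\|\cdot\|$ the supremum norm. The min-plus product of two kernels is $(v*w)(x,y)=\inf_z\{v(x,z)+w(z,y)\}$, and likewise $(v*F)(x)=\inf_z\{v(x,z)+F(z)\}$. It is associative, monotone, and nonexpansive in each factor. For lower semicontinuous (l.s.c.) factors on a compact set, the infimum is attained.

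## II. PROBLEM DESCRIPTION

A *plant* consists of a system
$$x_{k+1}=f(x_k,u_k),\qquad x_k\in\mathbf X\subset R^n,\quad u_k\in\mathbf U\subset R^m, \tag{1}$$
and an economic stage cost $L_e$. The sets $\mathbf X,\mathbf U$ are compact and $f,L_e$ are continuous. The *transfer cost* $c_N(x,y)$ is the least cost of an admissible $N$-step trajectory from $x$ to $y$, and is $+\infty$ if there is none. It is l.s.c., and $c_s*c_t=c_{s+t}$.

**Assumption 1.** There is $M\ge1$ such that $c_M$ is finite on $\mathbf X\times\mathbf X$.

**Lemma 1.** Under Assumption 1, the limit $\ell^*=\lim_N\min c_N/N$ exists. The excess cost $h_N:=c_N-N\ell^*$ is finite for $N\ge M$, and wherever it is finite,
$$|h_N|\le C:=4M\|L_e\|. \tag{2}$$

**Proof.** Every state has a successor and a predecessor, so $c_N$ is finite for $N\geq M$. The sequence $\alpha_N=\min c_N$ is superadditive, and $\beta_N=\sup c_N$ is subadditive for $N\ge M$. Hence $\ell^*$ exists and $\alpha_N\le N\ell^*\le\beta_N$ for $N\ge M$.

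For $N\ge2M$, attach $M$-step transfers to both ends of a cheapest trajectory of length $N-2M$. This gives $\beta_N\le\alpha_{N-2M}+2M\|L_e\|\le\alpha_N+C$. For $N<2M$, use $|h_N|\le2N\|L_e\|$. $\square$

Thus $\ell^*$ is the best long-run average cost from every state. It is attained by concatenating optimal loops of increasing length. An *optimal regime* is a stationary random admissible trajectory with mean stage cost $\ell^*$.

**Assumption 2.** There is a compact set $\mathbf O\subseteq\mathbf X\times\mathbf X$ such that $c_M$ is continuous at each point of $\mathbf O$, and $(x_0,x_M)\in\mathbf O$ almost surely in every optimal regime.

Assumption 2 plays the role of local controllability in [3]. It holds whenever $c_M$ is continuous. In particular, it follows from Assumption 1 for finite state sets and for linear systems with polytopic constraints. The optimal regimes need not be known, unique or periodic.

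Let the terminal cost $F:\mathbf X\to R\cup\{+\infty\}$ be l.s.c. and bounded on its nonempty domain. Infinite values encode a terminal constraint, and $F=0$ is allowed. At time $k$, given $N_k\ge1$, VHEMPC solves the Finite Horizon Optimal Control Problem (FHOCP)
$$V_{N_k}(x_k)=\min\ \sum_{i=0}^{N_k-1}L_e(x_{i|k},u_{i|k})+F(x_{N_k|k}) \tag{3}$$
subject to (1) and $x_{0|k}=x_k$, and applies the first input. We consider closed loops along which (3) is feasible. This is automatic when $N_k\ge M$, or when $N_k=N_{k-1}-1$.

Write $W_N=V_N-N\ell^*=h_N*F$, with $W_0=F$. To allow inexact solvers, we let $u_k$ be the first input of any feasible plan and define its *gap*
$$\eta_k=L_e(x_k,u_k)-\ell^*+W_{N_k-1}(x_{k+1})-W_{N_k}(x_k)\ \ge0. \tag{4}$$
The gap is at most the suboptimality of the plan. A closed loop is *exact* if all gaps vanish.

**Definition 1.** The *deadline* is $T_k=k+N_k$, and its *move* at time $k\ge1$ is
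$$\Delta_k=T_k-T_{k-1}=N_k-N_{k-1}+1. \tag{5}$$
We set $\mathcal C_K=\{1\le k<K:\Delta_k\ne0\}$. A *run* is a maximal interval of time on which the deadline is constant.

A countdown has $\Delta_k=0$, while a constant horizon has $\Delta_k=1$ at every step. Performance is measured by the *regret*
$$\mathcal R_K=\sum_{k=0}^{K-1}\big(L_e(x_k,u_k)-\ell^*\big)\ \ge-C \tag{6}$$
and the *loss* $\limsup_K\mathcal R_K/K$. For normalization we use
$$H=\sup\{W_N(x)-W_{N'}(x):\ x\in\mathbf X,\ N\ge1,\ N'\ge0,\ \text{both values finite}\}. \tag{7}$$
Let $C_F$ be $2C$ plus the oscillation of $F$ on its domain. By (2), any two finite values of the functions $W_N$ differ by at most $C_F$. In particular, $H\le C_F$.

## III. THE PRICE FUNCTION OF A PLANT

Assumptions 1 and 2 hold throughout this section. We first construct the price from long-horizon transfer costs, and then express it through special trajectories.

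### A. Transfer Costs over Long Horizons

**Lemma 2.** The set $\{h_N:N\ge M\}$ is relatively compact in the supremum norm.

**Proof.** Fix $\eta>0$ and use the maximum metric on pairs of states. By compactness of $\mathbf O$, there is $\delta>0$ such that $|h_M(q)-h_M(q')|\le\eta$ whenever $q\in\mathbf O$ and $q'$ is within $2\delta$ of $q$.

**Part 1.** We claim that some $T$ has the following property. Every admissible $T$-step trajectory with excess cost at most $C$ has a time $t\le T-2M$ at which both $(x_t,x_{t+M})$ and $(x_{t+M},x_{t+2M})$ lie at distance less than $\delta$ from $\mathbf O$.

Otherwise, take a counterexample for each $T$, extend it to an infinite admissible trajectory, and form the empirical distribution of its first $T$ shifts. The space of admissible trajectories is compact. Any weak limit point of these distributions is stationary with mean cost $\ell^*$, so it is an optimal regime. It gives probability one to the open event that the condition holds at $t=0$. The empirical distributions give this event probability at most $2M/T$, which contradicts weak convergence.

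**Part 2.** Let $\mathbf Q$ be a finite $\delta$-net of $\mathbf X$, and take an optimal trajectory for $h_N(x,y)$ with $N\ge2T+M$. Its segments are optimal, so Part 1 applies to its first and last $T$ steps. In both places, move the middle state $x_{t+M}$ to a nearest point of $\mathbf Q$ and re-optimize the two adjacent $M$-step pieces. Each of the four pieces becomes at most $2\eta$ more expensive. Hence $h_N(x,y)$ is within $8\eta$ of
$$\min_{M\le s,s'\le T;\ a,b\in\mathbf Q}\ \big\{h_s(x,a)+h_{N-s-s'}(a,b)+h_{s'}(b,y)\big\}.$$
This kernel depends on $N$ only through finitely many numbers $h_{N-s-s'}(a,b)\in[-C,C]$, and is Lipschitz in them. It therefore ranges over a totally bounded set. Since $\eta$ is arbitrary, the lemma follows. $\square$

**Lemma 3.** The limit points of $(h_N)$ form a compact abelian group $\mathbf G$ under $*$. There is a homomorphism $N\mapsto g_N$ from $Z$ to $\mathbf G$ with dense image, such that $g_N*h_1=h_1*g_N=g_{N+1}$ and
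$$\varepsilon(N):=\|h_N-g_N\|\downarrow0\qquad(N\ge M). \tag{8}$$
For every $\Delta\in Z$, the limit
$$p(\Delta):=\lim_{N\to\infty}\ \sup_{x,y}\big(h_{N+\Delta}(x,y)-h_N(x,y)\big) \tag{9}$$
exists. The function $p$ is nonnegative and subadditive, and
$$g_{N+\Delta}\le g_N+p(\Delta)\qquad\forall N\in Z. \tag{10}$$
Moreover, $p(\Delta)=\bar p(g_\Delta)$ for a continuous function $\bar p$ on $\mathbf G$ that vanishes only at the identity $g_0$.

**Proof. Part 1.** By Lemma 2, $\mathbf G$ is a nonempty compact commutative semigroup of bounded l.s.c. kernels. Let $v=\lim h_{s_j}$ and $w=\lim h_{t_j}$ belong to $\mathbf G$. After thinning the sequences, we may assume that $t_j-s_j\to\infty$ and $h_{t_j-s_j}\to v'\in\mathbf G$. Then $v*v'=w$, so $\mathbf G$ is a group. Multiplications are nonexpansive and have nonexpansive inverses. They are thus isometries, and $\mathbf G$ is a topological group.

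Write the identity as $g_0=\lim h_{r_j}$. Put $g_1=g_0*h_1=h_1*g_0=\lim h_{r_j+1}$, and let $g_N$ be its $N$-th power. For $N\ge M$ we have $g_N=g_0*h_N$. Hence, for every $v\in\mathbf G$,
$$\|h_N-g_N\|\le\|h_N-v\|+\|g_0*v-g_0*h_N\|\le2\|h_N-v\|.$$
Lemma 2 now gives $\varepsilon(N)\to0$ and the density of the image. Multiplying by $h_1$ shows that $\varepsilon$ is nonincreasing.

**Part 2.** Define $\bar p(v)=\sup(v-g_0)$. Multiplying $v\le g_0+\bar p(v)$ by $w\in\mathbf G$ gives $v*w\le w+\bar p(v)$. Multiplying back by $w^{-1}$ shows that $\sup(v*w-w)=\bar p(v)$. Together with (8), this proves (9), (10) and subadditivity.

The powers of $v$ are bounded and satisfy $v^j\le g_0+j\bar p(v)$, so $\bar p(v)\ge0$. If $\bar p(v)=0$, then $g_0\ge v\ge v^2\ge\cdots$. In a compact group the identity is a limit point of the powers of any element, so $v=g_0$. $\square$

We set $\varepsilon(N)=\infty$ for $N<M$.

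**Definition 2.** The function $p$ is the *price function* of the plant. Its *spectrum* is the subgroup
$$\Lambda=\{\omega\in\mathbf T:\ \omega^{\Delta_j}\to1\ \text{for every integer sequence with}\ p(\Delta_j)\to0\}.$$

Since $p$ comes from a continuous function on a compact group, it is almost periodic. In particular, there are arbitrarily large moves of arbitrarily small price.

### B. Static Trajectories

Let $\mathbf A=\{a\in\mathbf X:g_0(a,a)=0\}$ be the *Aubry set*.

**Lemma 4.** The set $\mathbf A$ is nonempty, and
$$p(\Delta)=\sup_{a\in\mathbf A}g_\Delta(a,a),\qquad g_\Delta(a,a)\ge0. \tag{11}$$
Each $a\in\mathbf A$ lies on an admissible *static trajectory* $(a_s)_{s\in Z}$ with $a_0=a$, for which there are numbers $\lambda_s\in[-C,C]$, with $\lambda_0=0$, satisfying
$$g_{t-s+\Delta}(a_s,a_t)=\lambda_t-\lambda_s+g_\Delta(a,a)\qquad\forall s,t,\Delta\in Z. \tag{12}$$
For $s<t$, its segment from $s$ to $t$ is optimal and has excess cost $\lambda_t-\lambda_s$.

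**Proof. Part 1.** Repeating a loop of negative excess cost would violate (2). Hence $v(x,x)\ge0$ for all $v\in\mathbf G$.

Fix $x,y$. Starting at $z_0=x$, use $g_0=g_0*g_0$ to choose points with $g_0(z_j,y)=g_0(z_j,z_{j+1})+g_0(z_{j+1},y)$. Then
$$g_0(z_i,z_j)\le g_0(z_i,y)-g_0(z_j,y)\qquad(i<j).$$
Along a subsequence, $z_j\to a$ and $g_0(z_j,y)\to r$. Lower semicontinuity gives $a\in\mathbf A$, $g_0(x,a)\le g_0(x,y)-r$ and $g_0(a,y)\le r$. Therefore
$$g_\Delta(x,y)\le g_0(x,a)+g_\Delta(a,a)+g_0(a,y)\le g_0(x,y)+g_\Delta(a,a).$$
This proves "$\le$" in (11). The reverse inequality follows from (10) with $N=0$.

**Part 2.** Starting from $a_0=a$, choose states recursively so that
$$g_{-s}(a_s,a)=h_1(a_s,a_{s+1})+g_{-s-1}(a_{s+1},a)\quad(s\ge0),$$
$$g_s(a,a_s)=g_{s-1}(a,a_{s-1})+h_1(a_{s-1},a_s)\quad(s\le0).$$
Use inputs that attain $h_1$, and define $\lambda_{s+1}-\lambda_s=h_1(a_s,a_{s+1})$. We then have
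$$g_s(a,a_s)\le\lambda_s,\qquad g_{-s}(a_s,a)\le-\lambda_s\qquad\forall s\in Z.$$
Indeed, for each sign of $s$ one inequality holds by construction. The other follows from $g_{|s|}=g_0*h_{|s|}=h_{|s|}*g_0$ and $g_0(a,a)=0$. The two left sides sum to at least $g_0(a,a)=0$, so both are equalities and $|\lambda_s|\le C$.

The two directions of (12) now follow from
$$g_{t-s+\Delta}(a_s,a_t)\le g_{-s}(a_s,a)+g_\Delta(a,a)+g_t(a,a_t),$$
$$g_\Delta(a,a)\le g_s(a,a_s)+g_{t-s+\Delta}(a_s,a_t)+g_{-t}(a_t,a).$$
In particular, $a_s\in\mathbf A$. For $s<t$, we obtain $\lambda_t-\lambda_s=g_{t-s}(a_s,a_t)\le g_0(a_s,a_s)+h_{t-s}(a_s,a_t)=h_{t-s}(a_s,a_t)$, which proves optimality. $\square$

By (12), $g_\Delta(a,a)$ is the limiting cost of falling $\Delta$ steps behind a static trajectory.

## IV. THEORETICAL PROPERTIES OF VHEMPC

We first show that the prices bound the regret and cannot be lowered. We then characterize the optimal schedules and identify plants whose price vanishes.

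**Theorem 1.** Let Assumptions 1 and 2 hold. For every terminal cost and every horizon sequence, which may be chosen online,
$$\mathcal R_K\le C_F+\sum_{k\in\mathcal C_K}\min\big\{H,\ p(\Delta_k)+2\varepsilon(\underline N_k)\big\}+\sum_{k=0}^{K-1}\eta_k, \tag{13}$$
where $\underline N_k=\min\{N_k,N_{k-1}-1\}$.

**Proof.** Summing (4) and using $N_{k-1}-1=N_k-\Delta_k$ gives
$$\mathcal R_K=W_{N_0}(x_0)-W_{N_{K-1}-1}(x_K)+\sum_{k\in\mathcal C_K}\big[W_{N_k}(x_k)-W_{N_k-\Delta_k}(x_k)\big]+\sum_{k=0}^{K-1}\eta_k. \tag{14}$$
The first difference is at most $C_F$, and each bracket is at most $H$. By (8), $\|W_N-g_N*F\|\le\varepsilon(N)$. By (10), $g_{N_k}*F\le g_{N_k-\Delta_k}*F+p(\Delta_k)$. These estimates give the second bound on each bracket. $\square$

**Theorem 2.** Let Assumptions 1 and 2 hold. Take $a\in\mathbf A$ and the terminal constraint $x_{N_k|k}=a$. Suppose that the first $J+1$ moves of a schedule occur at times $k_1<\dots<k_{J+1}$, with $k_{j+1}-k_j\ge\tau\ge M$. Then there is a closed loop whose gaps sum to at most $2\varepsilon(\tau)$ on each run before $k_{J+1}$, and
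$$\Big|\mathcal R_{k_{J+1}}-\sum_{j=1}^Jg_{\Delta_{k_j}}(a,a)\Big|\le2C+J\varepsilon(\tau). \tag{15}$$
Consequently, for every plant and every $\Delta\ne0$, Theorem 1 becomes false if $p(\Delta)$ is replaced by a smaller number.

**Proof.** Start at $x_0=a_{-N_0}$ and follow the static trajectory until time $k_1$. This is exact by Lemma 4.

For $j\geq1$, put
$$s=k_j-T_{k_j-1},\qquad t=k_{j+1}-T_{k_j}\le0,\qquad\Delta=\Delta_{k_j},$$
and suppose inductively that $x_{k_j}=a_s$. Then $k_{j+1}-k_j=t-s+\Delta$ and $N_{k_j}=-s+\Delta$, and both are at least $\tau$.

Consider the plan that moves optimally from $a_s$ to $a_t$ in $k_{j+1}-k_j$ steps, and then follows the static trajectory to $a$. By (8) and (12), the excess cost of its first part is within $\varepsilon(\tau)$ of
$$\lambda_t-\lambda_s+g_\Delta(a,a).$$
Its second part has excess cost $-\lambda_t$. By the same formulas, the optimal value $h_{N_{k_j}}(a_s,a)$ is within $\varepsilon(\tau)$ of $-\lambda_s+g_\Delta(a,a)$. The plan is therefore $2\varepsilon(\tau)$-optimal.

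Follow this plan until time $k_{j+1}$. By (4), the gaps on this run sum to at most its suboptimality. The state reached is $a_t$, which closes the induction. The $\lambda$-terms telescope over the runs, and (15) follows.

For the last claim, let $q<p(\Delta)$, and use (11) to choose $a$ with $g_\Delta(a,a)>q$. Let all moves equal $\Delta$, and take $N_0$ so large that the horizons stay above $\tau$. The regret is at least $J(g_\Delta(a,a)-\varepsilon(\tau))-2C$. The modified bound (13) is at most $C_F+J(q+4\varepsilon(\tau))$. Taking first $\tau$ and then $J$ large gives a contradiction. $\square$

Theorem 2 needs a small solver tolerance and well-separated moves. The next family of plants needs neither.

For $\omega\in\mathbf T$ and $L>0$, let $\psi(r)=\min\{1,Lr\}$. With $\xi,w$ complex and $z,v$ real, consider the oscillator
$$\xi^+=\omega\xi+w,\qquad z^+=z/2+v,\qquad L_e=2(1-|\xi|^2)+(1-z)\psi(|w|)+3|v|. \tag{16}$$
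The constraints are $|\xi|\le1$, $0\le z\le\frac12$, $|w|\le2$ and $|v|\le\frac12$. The terminal constraint is $\xi_{N_k|k}=1$, with zero terminal cost.

**Lemma 5.** The oscillator satisfies Assumptions 1 and 2, with $\ell^*=0$, $H\le1$,
$$p(\Delta)=\psi(|\omega^\Delta-1|),\qquad\Lambda=\{\omega^l:l\in Z\}.$$
If $z_0>0$, then under any schedule every FHOCP along the exact closed loop has a unique solution, and
$$-\tfrac12\le\mathcal R_K-\sum_{k=1}^{K-1}p(\Delta_k)\le3. \tag{17}$$

**Proof. Part 1.** The transfer cost $c_1$ is finite and continuous. The stage cost is nonnegative and vanishes under free rotation on the unit circle, so $\ell^*=0$.

Consider an $N$-step plan from $(\xi,z)$. Put $S=\sum_i|v_i|$ and $r=|\omega^N\xi-\xi_N|$. Since $\sum_i|w_i|\ge r$ and $\psi$ is nondecreasing and subadditive, $\sum_i\psi(|w_i|)\ge\psi(r)$. Also $1-z_i\ge\max\{1-z-S,0\}$. As $\psi\le1$, we obtain
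$$\sum_iL_e\ \ge\ 2(1-|\xi|^2)+(1-z)\psi(r)+2S. \tag{18}$$
For $\xi_N=1$, equality holds with $S=0$ when only $w_0$ is nonzero. Hence
$$W_N(\xi,z)=2(1-|\xi|^2)+(1-z)\psi(|\omega^N\xi-1|)\qquad(N\ge1),$$
which gives $H\le1$.

Every optimal plan has $S=0$, so $z_i=2^{-i}z$. Its cost is then at least $W_N(\xi,z)+\frac z2\sum_{i\ge1}\psi(|w_i|)$. For $z>0$, this forces $w_i=0$ for $i\ge1$, and the terminal constraint determines $w_0$.

The closed loop therefore satisfies $\xi_{k+1}=\omega^{1-N_k}$ and $z_k=2^{-k}z_0>0$. Its stage cost at time $k\ge1$ is $(1-z_k)\psi(|\omega^{\Delta_k}-1|)$. The first stage costs at most $3$, and $\sum_{k\ge1}z_k\le\frac12$. This proves (17), once $p$ is identified.

**Part 2.** A loop at $a=(\xi,z)$ has $S\ge z(1-2^{-N})$. By (18), every $a\in\mathbf A$ thus has $|\xi|=1$ and $z=0$. For such $a$, (18) also gives $h_N(a,a)=\psi(|\omega^N-1|)$.

If $h_{r_j}\to g_0$, it follows that $\omega^{r_j}\to1$. Hence
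$$g_\Delta(a,a)=\lim_j h_{r_j+\Delta}(a,a)=\psi(|\omega^\Delta-1|),$$
and (11) identifies $p$. Finally, $\omega'\in\Lambda$ exactly when $\omega^\Delta\mapsto\omega'^\Delta$ defines a continuous character of the closed subgroup of $\mathbf T$ generated by $\omega$. These characters are the integer powers. $\square$

**Theorem 3.** Fix a schedule in advance, and let $\bar\delta=\limsup_K|\mathcal C_K|/K$. Consider exact closed loops of plants satisfying Assumptions 1 and 2, with arbitrary initial states.

**(a)** The supremum of the loss over all plants and terminal costs with $H\le1$ equals $\bar\delta$.

**(b)** The loss is zero for all plants and terminal costs if and only if $\bar\delta=0$. If $\bar\delta>0$, then for each $L$ the oscillator with $z_0>0$ has positive loss for almost every $\omega$.

**(c)** Let $N_k\to\infty$ and let $\Lambda_0$ be a subgroup of $\mathbf T$. The loss is zero for all plants with spectrum in $\Lambda_0$ and all terminal costs if and only if
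$$\lim_{K\to\infty}\frac1K\sum_{k=1}^{K-1}|\omega^{\Delta_k}-1|=0\qquad\forall\omega\in\Lambda_0. \tag{19}$$

**Proof. Part 1.** By (13), the loss is at most $H\bar\delta$. This gives the upper bound in (a) and sufficiency in (b).

By (17), the loss of the oscillator is $\limsup_Kb_K(\omega)$, where
$$b_K(\omega)=\frac1K\sum_{k\in\mathcal C_K}\psi(|\omega^{\Delta_k}-1|)\in[0,1].$$
For $\Delta\ne0$, the map $\omega\mapsto\omega^\Delta$ preserves the measure on $\mathbf T$. Hence $\int b_K=\mu_L|\mathcal C_K|/K$, with $\mu_L=\int\psi(|\omega-1|)\,d\omega$. The reverse Fatou lemma gives $\int\limsup_Kb_K\ge\mu_L\bar\delta$. Since $\mu_L\to1$ as $L\to\infty$, this proves (a).

**Part 2.** Let $E\subseteq\mathbf T$ have measure $|E|>0$. Choose $r>0$ such that $\{|\omega-1|<r\}$ has measure at most $|E|/2$. Measure preservation gives
$$\int_E\psi(|\omega^\Delta-1|)\,d\omega\ge\psi(r)|E|/2>0\qquad\forall\Delta\ne0. \tag{20}$$
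If $b_K\to0$ on $E$, dominated convergence and (20) force $|\mathcal C_K|/K\to0$. This completes (b).

**Part 3.** Necessity in (c) follows from Lemma 5 with $\omega\in\Lambda_0$ and $L=\frac12$, for which $p(\Delta)=|\omega^\Delta-1|/2$.

For sufficiency, take a plant with spectrum in $\Lambda_0$ and fix $\eta>0$. The compact set $\{\bar p\ge\eta\}\subset\mathbf G$ does not contain $g_0$. Continuous characters separate the points of a compact abelian group [15]. Hence there are finitely many characters $\phi_l$ such that $\sum_l|\phi_l-1|$ is bounded away from zero on this set.

Each $\omega_l=\phi_l(g_1)$ belongs to $\Lambda$, because $p(\Delta_j)\to0$ implies $g_{\Delta_j}\to g_0$. Thus, for some constant $c$,
$$p(\Delta)\le\eta+c\sum_l|\omega_l^\Delta-1|\qquad\forall\Delta\in Z.$$
Insert this in (13). By (19) and $\varepsilon(\underline N_k)\to0$, the loss is at most $\eta$, which was arbitrary. $\square$

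**Remark 1.** Terminal constraints are not the cause of the failure. By (18) and subadditivity of $\psi$, the finite terminal cost $F=2\psi(|\xi-1|)$ produces the same plans. Adding $F(x^+)-F(x)$ to the stage cost then removes the terminal cost altogether. This preserves the plans, $\ell^*$, $p$ and the loss. Parts (b) and (c) therefore also hold for EMPC without any terminal ingredients.

The state $z$ serves only to break ties in favour of an immediate correction. That preference fades exponentially, while the loss persists. The lower bounds are worst-case statements, and other near-optimal choices may perform better.

**Theorem 4.** Let Assumptions 1 and 2 hold, and let $P\ge1$. Then $p(P)=0$ in each of the following cases.

**(a)** The plant is strictly dissipative with respect to a $P$-periodic orbit $\mathbf P$ of average cost $\ell^*$. That is, for some storage function $\sigma$ and some positive definite $\alpha$, all admissible transitions satisfy
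$$L_e(x,u)-\ell^*+\sigma(x)-\sigma(f(x,u))\ge\alpha(\operatorname{dist}(x,\mathbf P)).$$

**(b)** The functions $f$ and $L_e$ are $C^1$. Each $a\in\mathbf A$ has a static trajectory in the interior of $\mathbf X\times\mathbf U$ whose linearization is controllable on $[-r,0]$ and on $[0,r]$ for some $r$. Moreover, $a$ and $a_P$ are joined by a Lipschitz curve in $\mathbf A$.

If $P=1$, then $p\equiv0$, and exact EMPC with a constant horizon $N>M$ has loss at most $2\varepsilon(N-1)$.

**Proof. Part 1.** In case (a), the storage terms cancel along a loop, so $h_N(a,a)\ge\alpha(\operatorname{dist}(a,\mathbf P))$. Hence $\mathbf A\subseteq\mathbf P$. For $a\in\mathbf A$ we obtain $g_P(a,a)\le g_0(a,a)+h_P(a,a)=0$, and (11) applies.

**Part 2.** In case (b), put $D(x,y)=g_0(x,y)+g_0(y,x)\ge0$. This function is symmetric and satisfies the triangle inequality.

Fix $a\in\mathbf A$. For $x$ near $a$, the implicit function theorem gives an admissible trajectory on $[-r,r]$ from $a_{-r}$ to $a_r$ that passes through $x$ at time $0$. It depends on $x$ in a $C^1$ manner and equals the static trajectory at $x=a$. Its excess cost $\varphi(x)$ satisfies $\varphi(a)=\lambda_r-\lambda_{-r}$. By (12),
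$$0\le D(a,x)\le g_{-r}(a,a_{-r})+\varphi(x)+g_{-r}(a_r,a)=\varphi(x)-\varphi(a).$$
Thus $\nabla\varphi(a)=0$ and $D(a,x)=o(|x-a|)$.

Along any Lipschitz curve $\gamma$ in $\mathbf A$, the function $t\mapsto D(\gamma(0),\gamma(t))$ therefore has derivative zero everywhere. Hence $D(a,a_P)=0$. But (12) gives $D(a,a_P)=g_P(a,a)+g_{-P}(a,a)$, and both terms are nonnegative. By (11), $p(P)=0$.

Finally, $p(1)=0$ implies $g_1=g_0$, so $p\equiv0$. The bound on the loss is (13). $\square$

**Remark 2.** Under Assumptions 1 and 2, case (a) recovers the average-performance conclusions of [2] and [3]. It also shows why periodic examples cannot prove Theorem 3. The schedule $\Delta_k=k!$ has zero loss on every plant in case (a), whatever the period. Its worst-case loss is nevertheless $\bar\delta=1$, the same as for a constant horizon.

## V. DISCUSSION ON PARAMETER DESIGN AND EXTENSIONS

This section applies the theorems to the three objectives balanced in [1]. All closed loops are exact, and all plants satisfy Assumptions 1 and 2.

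**Computational burden.** We measure computation by the mean horizon $\limsup_K\frac1K\sum_{k<K}N_k$.

**Corollary 1.** Every schedule with mean horizon at most $\bar N$ has worst-case loss at least $1/(2\bar N-1)$, in the sense of Theorem 3(a). If $P=2\bar N-1$ is an integer, the repeated countdown $P,P-1,\dots,1$ attains this value.

**Proof.** The first $K$ steps split into $J=|\mathcal C_K|+1$ runs. A run of length $P_j$ has horizons at least $P_j,\dots,1$. Hence
$$\sum_{k<K}N_k\ge\tfrac12\sum_jP_j(P_j+1)\ge\tfrac12\big(K^2/J+K\big),$$
so $\bar\delta\ge1/(2\bar N-1)$. The repeated countdown has mean horizon $(P+1)/2$ and $\bar\delta=1/P$. $\square$

**Tuning to the plant.** Knowledge of $p$ allows more than zero loss.

**Corollary 2.** Every plant has a schedule with bounded regret for all terminal costs. No schedule fixed in advance has bounded regret for all plants.

**Proof.** Take $N_0>M$. By Lemma 3, we can choose $\Delta_k\ge1$ recursively with $p(\Delta_k)\le2^{-k}$ and $\varepsilon(N_k-1)\le2^{-k}$. Then (13) is bounded.

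Conversely, every schedule moves its deadline infinitely often, since $N_k\ge1$. If the sum in (17) were finite for all $\omega$, it would be uniformly bounded on a set of positive measure. This contradicts (20). $\square$

**Convergence filters.** Let the terminal constraint be a compact control invariant set $\mathbf S$, with zero terminal cost. Let $\chi(x)$ be the least number of steps needed to reach $\mathbf S$. Fix an integer $\Pi_0\ge M$ and $\kappa\in(0,1]$, and put $\Pi_k=\Pi_0-\kappa k$. Let $K>(\Pi_0-1)/\kappa$ be the first time with $\Pi_K<1$.

Any feasible schedule with $N_k\le\Pi_k$ for $k<K$ enforces $\chi(x_k)\le\Pi_k$ and $x_K\in\mathbf S$. This is a time-to-go version of the filter in [1], and a smaller $\kappa$ means slower convergence. We compare two ways of using it.

- The *loosest* schedule sets $N_k=\lfloor\Pi_k\rfloor$ at every step.
- The *batched* schedule counts down to $1$, and only then resets to $\lfloor\Pi_k\rfloor$.

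Both are feasible, by control invariance.

**Corollary 3.** For every plant, the batched schedule satisfies
$$\mathcal R_K\le C_F+(2H/\kappa)\ln\Pi_0.$$
For the oscillator with $\omega=-1$, $L=1$ and $z_0>0$, the loosest schedule satisfies $\mathcal R_K\ge K-\Pi_0-\frac12$.

**Proof.** A batched run that starts at level $\Pi\ge1$ ends at level $\Pi-\kappa\lfloor\Pi\rfloor\le(1-\kappa/2)\Pi$. There are thus at most $(2/\kappa)\ln\Pi_0$ moves, and (13) applies.

The loosest schedule has $\Delta_k\in\{0,1\}$ and $N_{K-1}=1$, so it makes $K-\Pi_0$ moves. Each has price $1$, and (17) applies. $\square$

The best steady state of this oscillator costs $1$ per step (Section VI). The loosest schedule therefore gains at most $\Pi_0+\frac12$ over steady operation, however small $\kappa$ is. The batched schedule gains $(\Pi_0-O(\ln\Pi_0))/\kappa$, under the same convergence guarantee and with horizons that are never longer.

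## VI. ILLUSTRATIVE EXAMPLE

Consider the oscillator (16) with $\omega\ne1$. A steady state with $|\xi|=r$ costs
$$2(1-r^2)+(1-z)\psi(r|\omega-1|)+3z/2.$$
This is increasing in $z$ and concave in $r$. Its minimum is $p(1)>0=\ell^*$, attained at $(\xi,z)=(1,0)$. The plant is thus non-dissipative, and the terminal set contains an optimal steady state.

With a constant horizon $N$, the closed loop sits at $\xi=\omega^{1-N}$. Each plan pays for one phase correction and then rotates for free. The deadline moves before any free rotation takes place, so the controller pays for a correction at every step.

Table 1 compares five schedules for $\omega=e^{2\pi\mathrm i/3}$, $L=1$ and $z_0>0$. Here $p(\Delta)=0$ if $3$ divides $\Delta$, and $p(\Delta)=1$ otherwise. The entries are exact consequences of (17) and Theorem 3(a).

**Table 1.** Loss under different horizon schedules

| Schedule | Move $\Delta$ | Mean horizon | Loss on this plant | Worst-case loss |
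|---|---|---|---|---|
| $N_k=100$ | 1 | 100 | 1 | 1 |
| $N_k=100+k$ | 2 | $\infty$ | 1 | 1 |
| $N_k=100+2k$ | 3 | $\infty$ | 0 | 1 |
| $10,9,\dots,1$, repeated | 10 | 5.5 | 1/10 | 1/10 |
| $3,2,1$, repeated | 3 | 2 | 0 | 1/3 |

For comparison, take $\xi^+=\omega\xi+w$ with $|\xi|\le2$, $|w|\le4$ and the smooth cost $(1-|\xi|^2)^2+|w|^2$. This plant is also non-dissipative for $\omega\ne1$. A phase correction can now be spread over $N$ steps at cost at most $\pi^2/N$, so $\mathbf A$ is the unit circle. Theorem 4(b) gives $p\equiv0$. The loss of constant-horizon EMPC then vanishes as the horizon grows, even when the rotation is irrational.

## VII. CONCLUSION

Under finite-time controllability and continuity of the transfer cost along optimal regimes, the worst-case performance of VHEMPC is governed by how its deadline moves. Each plant has an almost periodic price for these moves. A schedule fixed in advance is optimal for all plants exactly when it counts down at a set of steps of density one. Open questions include rates for $\varepsilon(N)$, plants with disturbances, and filters with a general auxiliary cost, whose level may act as a second deadline.
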